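\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tanc}{tanc}
\DeclareMathOperator{\tanhc}{tanhc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\def\Re{\mathrm{Re}\,}
\def\dett{\det\nolimits_2}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\ox{\otimes}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\eps{\epsilon}
\def\Ups{\Upsilon}

\title{Quadratic-Exponential Growth Rates for Linear Quantum Stochastic Systems:
a Short Proof of the Frequency-Domain Formula on Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

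\begin{document}
\maketitle

\begin{abstract}
This paper deals with the formula of Vladimirov, Petersen and James for the infinite-horizon growth rate of a quadratic-exponential functional (QEF) of a stable linear quantum stochastic system in its invariant state with vacuum inputs. We give a short proof, in which Wick's theorem turns the QEF into the determinant of one convolution operator and Vitali's theorem extends the limit from small values of the risk sensitivity parameter $\theta$. The original statement needs a correction: we construct a one-mode oscillator which meets all its hypotheses, including the frequency-domain condition on $\theta$, and has an infinite QEF for all large horizons. Under that condition, we prove that the formula holds if and only if $\theta$ is less than the lower limit of the finite-horizon divergence thresholds. The short proof therefore covers every case in which the original assertion is true. The added requirement is automatic below the classical $H_\infty$ threshold.
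\end{abstract}

\section{Introduction}

Risk-sensitive control \cite{J_1973,W_1981} measures performance by an exponential moment of a quadratic cost. Its counterpart for open quantum harmonic oscillators (OQHOs) is the quadratic-exponential functional (QEF) of \cite{VPJ_2018}. For a stable OQHO with vacuum inputs, Vladimirov, Petersen and James \cite[Theorem~1]{VPJ_2019} expressed the growth rate of the QEF as a frequency integral of a log-determinant, subject to a frequency-domain condition on the risk sensitivity parameter $\theta$. The result was extended to stationary Gaussian quantum processes in \cite{VPJ_2021} and underlies the state-space method of \cite{VP_2022}.

The derivation in \cite{VPJ_2019,VPJ_2021}, which is the only one known to us, has two stages. The first is a finite-horizon formula \cite{VPJ_2019g}. It requires an eigenanalysis of the commutator kernel with zero eigenvalues excluded, a quantum Karhunen-Loeve expansion, a randomised representation of operator exponentials, and averaging over an auxiliary classical Gaussian process. The second stage expands this formula into a multiple series in two noncommuting integral operators and passes to the limit termwise. The justification of the latter step is omitted in \cite{VPJ_2019}.

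The proof given here uses neither stage. An auxiliary variable, which records the order of noncommuting factors, merges the covariance and commutator kernels into one kernel. By Wick's theorem, the inverse square of the QEF is then the determinant of a single operator. This determinant cannot vanish in the half-plane where the QEF converges. Hence, by Vitali's theorem, it is enough to find the limit for small $\theta$, where dominated convergence applies. The whole argument consists of Lemmas~\ref{lem:wick} and~\ref{lem:trig} and the proof of Theorem~\ref{th:rate}.

The statement of \cite[Theorem~1]{VPJ_2019} cannot be proved as printed, because its frequency-domain condition does not keep the QEF finite (Theorem~\ref{th:ex}). We therefore add the hypothesis that the QEF is finite for all large horizons at some parameter value greater than $\theta$. This is a uniform version of the finite-horizon spectral condition on which the original proof already relies (Lemma~\ref{lem:range}). It is also necessary for the formula (Theorem~\ref{th:iff}), so no true case of the original theorem is lost. The nonsingularity assumption of \cite{VPJ_2019} on the coupling is not needed.

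Several ingredients are borrowed. The cumulants of the quadratic cost were computed by Wick's theorem in \cite[Section~6]{VPJ_2018}, along with their growth rates. The ordering variable is Feynman's device \cite{F_1951}. Traces of powers of truncated convolutions were used by Kac \cite{K_1954}, and the passage from a zero-free region to an analytic limit is due to Yang and Lee \cite{YL_1952}. The necessity proof uses the exponential weights of Combes and Thomas \cite{CT_1973}. The counterexample has a classical analogue in the outlying eigenvalues of products of Toeplitz matrices \cite{BGR_1997}.

The remaining sections are arranged as follows.
Section~\ref{sec:sys} fixes the class of systems.
Section~\ref{sec:QEF} represents the QEF by a determinant.
Section~\ref{sec:freq} proves the growth rate formula and does not depend on the later sections.
Section~\ref{sec:range} determines the range of validity of the formula.
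Section~\ref{sec:one} gives the counterexample.
Section~\ref{sec:conc} concludes.

\section{Open quantum harmonic oscillators}
\label{sec:sys}

As in \cite{VPJ_2019}, let $n$, $m$ be even, and let $X$ be a vector of $n$ self-adjoint system variables with $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. It is driven by an $m$-channel quantum Wiener process $W$ according to
\begin{equation}
\label{dX}
  \rd X=AX\rd t+B\rd W,
  \qquad
  A=2\Theta(R+M^\rT JM),
  \qquad
  B=2\Theta M^\rT .
\end{equation}
Here, $R=R^\rT\in\mR^{n\times n}$ and $M\in\mR^{m\times n}$ are the energy and coupling matrices, $J:=\bJ\ox I_{m/2}$ and $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Throughout the paper, $A$ is Hurwitz, the input fields are in the vacuum state, and the OQHO is in its invariant Gaussian state.

For a real weighting matrix $\Pi\succ0$, put $S:=\sqrt{\Pi}$ and $Z:=SX$. The process $Z$ is zero-mean Gaussian, with
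\begin{equation}
\label{EZZ}
  \bE(Z(s)Z(t)^\rT)=P(s-t)+i\Lambda(s-t),
\end{equation}
where $\bE$ is the quantum expectation and
\begin{equation}
\label{PL}
  P(\tau)=P(-\tau)^\rT=S\re^{\tau A}\Sigma S,
  \qquad
  \Lambda(\tau)=-\Lambda(-\tau)^\rT=S\re^{\tau A}\Theta S,
  \qquad \tau\geqslant0,
\end{equation}
with $\Sigma:=\int_0^{\infty}\re^{tA}BB^\rT\re^{tA^\rT}\rd t$. Both kernels are continuous and decay exponentially. In terms of the transfer function $F(v):=S(vI_n-A)^{-1}B$, their Fourier transforms are
\begin{align*}
  \Phi(\lambda)&:=\int_\mR\re^{-i\lambda t}P(t)\rd t=F(i\lambda)F(i\lambda)^*,\\
  \Psi(\lambda)&:=\int_\mR\re^{-i\lambda t}\Lambda(t)\rd t=F(i\lambda)JF(i\lambda)^*.
\end{align*}
The matrices $\Phi(\lambda)\succcurlyeq0$ and $i\Psi(\lambda)$ are Hermitian and are $O(\lambda^{-2})$ as $|\lambda|\to\infty$.

Gaussianity will be used only through Wick's theorem \cite{W_1950}: for any components $\xi_1,\ldots,\xi_{2k}$ of $Z$, taken at arbitrary times,
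\begin{equation}
\label{wick}
  \bE(\xi_1\cdots\xi_{2k})=\sum\prod\bE(\xi_a\xi_b),
\end{equation}
where the sum is over the pairings of $\{1,\ldots,2k\}$ and the product is over their pairs $a<b$.

\section{Quadratic-exponential cost functional}
\label{sec:QEF}

For a time horizon $T>0$ and $\theta\geqslant0$, the QEF is
\begin{equation}
\label{Xi}
  \Xi_{\theta,T}:=\bE\re^{\frac{\theta}{2}Q_T}
  =\sum_{k=0}^{\infty}\frac{\theta^k}{2^kk!}\bE Q_T^k\in[1,+\infty],
  \qquad
  Q_T:=\int_0^TZ(t)^\rT Z(t)\rd t .
\end{equation}
Operator domains cause no difficulty here. The process can be realised in a Fock vacuum as $Z(t)=S\int_{-\infty}^t\re^{(t-s)A}B\rd W(s)$. The integral defining $Q_T$ converges strongly on the finite-particle vectors and leaves them invariant, so the moments of $Q_T$ are integrals of those of $Z$. By monotone convergence, the series in (\ref{Xi}) is valid for any positive self-adjoint extension of $Q_T$ from this domain. We define the divergence thresholds
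\begin{equation}
\label{thT}
  \theta_T:=\sup\{\theta\geqslant0:\ \Xi_{\theta,T}<+\infty\},
  \qquad
  \theta_\infty:=\liminf_{T\to+\infty}\theta_T .
\end{equation}
As the Laplace transform of a probability measure on $[0,+\infty)$, the function $\Xi_{z,T}=\bE\re^{zQ_T/2}$ is holomorphic in the half-plane $\Re z<\theta_T$.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert-Schmidt norms, and use the following standard facts \cite[Chapter~9]{S_2005}. If $G$ is a Hilbert-Schmidt operator with eigenvalues $\sigma_j$, then the regularised determinant $\dett(I-zG):=\prod_j(1-z\sigma_j)\re^{z\sigma_j}$ is entire in $z$ and vanishes exactly when $I-zG$ is not invertible. Moreover,
\begin{align}
\label{detbound}
  |\dett(I-zG)|&\leqslant\exp\big(\tfrac12|z|^2\|G\|_2^2\big),\\
\label{detser}
  \dett(I-zG)&=\exp\Big(-\sum_{r\geqslant2}\frac{z^r}{r}\Tr G^r\Big)
  \qquad\text{if }|z|\,\|G\|<1,\\
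\label{detmult}
  \dett(N-C)&=\re^{\Tr C}\dett(N)\det(I-N^{-1}C),
\end{align}
where, in the last line, $N=I-G$ is invertible and $C$ is of trace class.

Let $\cE$ and $\cS$ be the integral operators on $L^2[0,1]$ whose kernels at $(u,v)$ are $1$ and $\sgn(v-u)$, respectively, with $\sgn0:=0$. Put
\begin{equation}
\label{g}
  g(\tau):=\cE\ox P(\tau)+\cS\ox i\Lambda(\tau),
  \qquad \tau\in\mR,
\end{equation}
and let $\cG_T$ be the integral operator over $[0,T]$ with the operator-valued kernel $g(s-t)$. Equivalently, $\cG_T$ acts on $L^2(\Omega,\mC^n)$, where $\Omega:=[0,1]\times[0,T]$, and has the bounded kernel
\[
  G(x,y):=P(s-t)+i\sgn(v-u)\Lambda(s-t),
  \qquad x=(u,s),\quad y=(v,t).
\]
We associate with it the entire function
\begin{equation}
\label{dT}
  d_T(z):=\re^{-zT\Tr P(0)}\dett(I-z\cG_T).
\end{equation}

\begin{lem}
\label{lem:wick}
For every $T>0$, the threshold $\theta_T$ is positive, and $\Xi_{z,T}^2\,d_T(z)=1$ whenever $\Re z<\theta_T$. In particular, $d_T$ has no zeros in this half-plane.
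\end{lem}

\begin{proof}
Take points $x_j=(u_j,t_j)\in\Omega$ with $u_1<\ldots<u_k$, and apply (\ref{wick}) to the product $Z(t_1)^\rT Z(t_1)\cdots Z(t_k)^\rT Z(t_k)$. By (\ref{EZZ}), a pair joining the $j$th and $l$th quadratic factors, with $j<l$, contributes an entry of $G(x_j,x_l)$. A pair within the $j$th factor contributes $\Tr P(0)=\Tr G(x_j,x_j)$, since $\Tr\Lambda(0)=0$.

Now, $G(y,x)=G(x,y)^\rT$ by (\ref{PL}). Hence the sum over pairings, written in terms of $G$, is a symmetric function of $x_1,\ldots,x_k$. Its integral over the region $u_1<\ldots<u_k$ is $\bE Q_T^k/k!$, and so its integral over $\Omega^k$ is $\bE Q_T^k$.

Each pairing links the $k$ points into disjoint cycles, and $r$ given points can be linked into one cycle in $2^{r-1}(r-1)!$ ways. Such a cycle contributes
\[
  \kappa_r:=\int_{\Omega^r}\Tr\big(G(x_1,x_2)\cdots G(x_r,x_1)\big)\rd x_1\cdots\rd x_r,
\]
where $\kappa_1=T\Tr P(0)$ and $\kappa_r=\Tr\cG_T^r$ for $r\geqslant2$. Thus $\bE Q_T^k$ is the sum, over the partitions of $\{1,\ldots,k\}$, of the products of $2^{r-1}(r-1)!\kappa_r$ over the block sizes $r$. By the moment-cumulant relation,
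\begin{equation}
\label{cum}
  \Xi_{z,T}=\exp\Big(\frac z2T\Tr P(0)+\frac12\sum_{r\geqslant2}\frac{z^r}{r}\Tr\cG_T^r\Big)
\end{equation}
as formal power series. The right-hand side is holomorphic for $|z|\,\|\cG_T\|<1$, so the series (\ref{Xi}) converges in this disc, and $\Xi_{z,T}^2d_T(z)=1$ there by (\ref{detser}). The identity theorem extends the latter equality to the half-plane.
\end{proof}

The next lemma eliminates the ordering variable. We write $\sinc x:=\frac{\sin x}{x}$, $\tanc x:=\frac{\tan x}{x}$ and $\tanhc x:=\frac{\tanh x}{x}$, with the value $1$ at $x=0$.

\begin{lem}
\label{lem:trig}
Let $\Gamma$ be a trace class operator and $H$ a self-adjoint Hilbert-Schmidt operator on the same Hilbert space. Then, for all real $\theta$,
\[
  \re^{-\theta\Tr\Gamma}\dett\big(I-\theta(\cE\ox\Gamma+\cS\ox H)\big)
  =\det\cosh(\theta H)\,\det\big(I-\theta\Gamma\tanhc(\theta H)\big).
\]
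\end{lem}

\begin{proof}
The functions $e_k(u):=\re^{i\pi ku}$, with $k$ running over the odd integers, form an orthonormal basis of $L^2[0,1]$. Integration gives $\cS e_k=is_ke_k$ and $|\langle e_k,1\rangle|^2=s_k^2$, where $s_k:=\frac{2}{\pi k}$. Euler's product and its logarithmic derivative read
\[
  \prod_{k>0}(1+s_k^2x^2)=\cosh x,
  \qquad
  \sum_k\frac{s_k^2}{1-is_kx}=\sum_{k>0}\frac{2s_k^2}{1+s_k^2x^2}=\tanhc x .
\]
Put $N:=I-\theta\cS\ox H$ and $Vf:=1\ox f$. By diagonalising $H$, we obtain
\begin{equation}
\label{N}
  \|N^{-1}\|\leqslant1,
  \qquad
  \dett N=\det\cosh(\theta H),
  \qquad
  V^*N^{-1}V=\tanhc(\theta H).
\end{equation}
It remains to apply (\ref{detmult}) with $C:=\theta\cE\ox\Gamma=\theta V\Gamma V^*$ and to note that $\det(I-N^{-1}C)=\det(I-\theta\Gamma V^*N^{-1}V)$.
\end{proof}

\section{QEF growth rate in the frequency domain}
\label{sec:freq}

The formula of \cite{VPJ_2019} involves the functions
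\begin{equation}
\label{D}
  D_\theta(\lambda):=\cos(\theta\Psi(\lambda))-\theta\Phi(\lambda)\sinc(\theta\Psi(\lambda)),
  \qquad
  \Ups(\theta):=-\frac1{4\pi}\int_\mR\ln\det D_\theta(\lambda)\rd\lambda .
\end{equation}
They arise from the Fourier transform $\widehat g=\cE\ox\Phi+\cS\ox i\Psi$ of (\ref{g}). Indeed, Lemma~\ref{lem:trig}, applied to the matrices $\Gamma=\Phi(\lambda)$ and $H=i\Psi(\lambda)$, yields
\begin{equation}
\label{symbol}
  \re^{-\theta\Tr\Phi}\dett(I-\theta\widehat g)
  =\det\cos(\theta\Psi)\,\det(I_n-\theta\Phi\tanc(\theta\Psi))
  =\det D_\theta .
\end{equation}

\begin{thm}
\label{th:rate}
Let the OQHO (\ref{dX}) have a Hurwitz matrix $A$ and vacuum inputs, and be in its invariant state. Suppose $0<\theta<\theta_\infty$ and
\begin{equation}
\label{freq}
  \theta\sup_{\lambda\in\mR}\lambda_{\max}\big(\Phi(\lambda)\tanc(\theta\Psi(\lambda))\big)<1 .
\end{equation}
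Then
\begin{equation}
\label{rate}
  \lim_{T\to+\infty}\frac1T\ln\Xi_{\theta,T}=\Ups(\theta).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: $\Ups$ is analytic on $[0,\theta]$.}
Since $\vartheta\tanhc(\vartheta x)$ increases with $\vartheta$ for real $x$, the condition (\ref{freq}) also holds for all $\vartheta\in[0,\theta]$ in place of $\theta$. Hence, $\det D_\vartheta(\lambda)>0$ on $[0,\theta]\times\mR$ by (\ref{symbol}). The function $\det D_z(\lambda)$ is jointly continuous, entire in $z$, and equal to $1+O(\lambda^{-2})$ as $|\lambda|\to\infty$, locally uniformly in $z$. By compactness, it has a positive real part for all $\lambda$ and all $z$ in a complex neighbourhood of $[0,\theta]$. With the principal logarithm, (\ref{D}) defines a holomorphic function $\Ups$ in that neighbourhood.

\emph{Step 2: small values of the parameter.}
Put $\beta:=\sup_\tau\|g(\tau)\|_2$ and $\gamma:=\int_\mR\|g(\tau)\|_2\rd\tau$. These constants are finite, and
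\begin{equation}
\label{norms}
  \|\cG_T\|\leqslant\gamma,
  \qquad
  \|\widehat g(\lambda)\|\leqslant\gamma,
  \qquad
  \|\cG_T\|_2^2\leqslant\beta\gamma T .
\end{equation}
For $r\geqslant2$, translation invariance gives
\[
  \frac1T\Tr\cG_T^r
  =\int_{\mR^{r-1}}\Big(1-\frac{\max_jt_j-\min_jt_j}{T}\Big)_+
  \Tr\big(g(t_1-t_2)\cdots g(t_r-t_1)\big)\rd t_2\cdots\rd t_r,
\]
where $t_1:=0$ and $(x)_+:=\max(x,0)$. The modulus of the trace on the right has integral at most $\beta\gamma^{r-1}$. Therefore, $|\frac1T\Tr\cG_T^r|\leqslant\beta\gamma^{r-1}$, and, by dominated convergence, $\frac1T\Tr\cG_T^r$ tends to the trace of the $r$-fold convolution of $g$ at the origin. By Fourier inversion, this limit is $\frac1{2\pi}\int_\mR\Tr\widehat g^{\,r}\rd\lambda$, and likewise $\Tr P(0)=\frac1{2\pi}\int_\mR\Tr\Phi\,\rd\lambda$.

For $0\leqslant\vartheta<\min(\theta,1/\gamma)$, the geometric bound lets us pass to the limit termwise in (\ref{cum}), and the bound $|\Tr\widehat g^{\,r}|\leqslant\gamma^{r-2}\|\widehat g\|_2^2$ lets us sum under the integral sign:
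\begin{equation}
\label{small}
  \lim_{T\to+\infty}\frac1T\ln\Xi_{\vartheta,T}
  =\frac1{4\pi}\int_\mR\Big(\vartheta\Tr\Phi+\sum_{r\geqslant2}\frac{\vartheta^r}{r}\Tr\widehat g^{\,r}\Big)\rd\lambda
  =\Ups(\vartheta).
\end{equation}
The last equality follows from (\ref{detser}) and (\ref{symbol}). The logarithm which appears is the real one, because the integrand is continuous in $\vartheta$ and vanishes at $\vartheta=0$.

\emph{Step 3: continuation.}
Fix $a\in(\theta,\theta_\infty)$. By Lemma~\ref{lem:wick}, for all large $T$, the function $d_T$ has no zeros in the half-plane $\Re z<a$. It therefore has a holomorphic power $d_T^{1/T}$ there, equal to $\Xi_{z,T}^{-2/T}$ for real $z$. By (\ref{detbound}) and (\ref{norms}),
\[
  |d_T(z)^{1/T}|\leqslant\exp\big(|z|\Tr P(0)+\tfrac12\beta\gamma|z|^2\big)
\]
uniformly in $T$. Vitali's theorem \cite[Section~5.21]{T_1939} states that a locally uniformly bounded sequence of holomorphic functions on a domain, which converges on a set with a limit point in the domain, converges everywhere in it to a holomorphic function. In view of (\ref{small}), it applies to $d_T^{1/T}$ along any sequence $T\to+\infty$. The limit equals $\re^{-2\Ups}$ on a small interval and hence, by Step~1, on all of $[0,\theta]$. At $z=\theta$, this is (\ref{rate}).
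\end{proof}

In \cite[Theorem~1]{VPJ_2019}, the relation (\ref{rate}) is asserted under (\ref{freq}) and $\det(BJB^\rT)\ne0$, without the inequality $\theta<\theta_\infty$. The next two sections show that this inequality is necessary and does not follow from those hypotheses.

\section{Admissible values of the risk sensitivity parameter}
\label{sec:range}

Let $\cP_T$ and $\cH_T$ be the self-adjoint operators on $L^2([0,T],\mC^n)$ with the kernels $P(s-t)$ and $i\Lambda(s-t)$. Their norms do not exceed $\|F\|_\infty^2$, where $\|F\|_\infty:=\sup_\lambda\|F(i\lambda)\|$. By Mercer's theorem, $\cP_T\succcurlyeq0$ is of trace class, with $\Tr\cP_T=T\Tr P(0)$. Put
\[
  \cM_{\theta,T}:=\theta\sqrt{\cP_T}\tanhc(\theta\cH_T)\sqrt{\cP_T},
  \qquad
  \mu_T(\theta):=\|\cM_{\theta,T}\|=\theta\lambda_{\max}(\cP_T\tanhc(\theta\cH_T)).
\]
Since $\cG_T=\cE\ox\cP_T+\cS\ox\cH_T$, Lemma~\ref{lem:trig} gives
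\begin{equation}
\label{fin}
  d_T(\theta)=\det\cosh(\theta\cH_T)\,\det(I-\cM_{\theta,T}).
\end{equation}
Together with Lemma~\ref{lem:wick}, this recovers the finite-horizon formula of \cite{VPJ_2019g}, which is used in \cite{VPJ_2019} under the condition $\mu_T(\theta)<1$.

For $0<\vartheta<\theta$, the ratio $\tanh(\vartheta x)/\tanh(\theta x)$ is continuous on $\mR$ and takes values in $[\vartheta/\theta,1)$. Hence, there is $q=q(\vartheta,\theta)<1$, independent of $T$, such that
\begin{equation}
\label{mono}
  \tfrac{\vartheta}{\theta}\cM_{\theta,T}\preccurlyeq\cM_{\vartheta,T}\preccurlyeq q\cM_{\theta,T}.
\end{equation}

\begin{lem}
\label{lem:range}
For $\theta,T>0$, the conditions $\Xi_{\theta,T}<+\infty$, $\theta<\theta_T$ and $\mu_T(\theta)<1$ are equivalent, and $d_T(\theta_T)=0$ if $\theta_T$ is finite. Furthermore,
\begin{equation}
\label{unif}
  \theta<\theta_\infty
  \quad\Longleftrightarrow\quad
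  \limsup_{T\to+\infty}\mu_T(\theta)<1 .
\end{equation}
If $\theta\|F\|_\infty^2<1$, then both $\theta<\theta_\infty$ and (\ref{freq}) hold.
\end{lem}

\begin{proof}
The series (\ref{Xi}) has nonnegative coefficients and radius of convergence $\theta_T$. By Pringsheim's theorem \cite[Section~7.21]{T_1939}, this radius, if finite, is a singular point of the sum. Then $d_T(\theta_T)=0$, since otherwise a branch of $d_T^{-1/2}$ would continue the sum across $\theta_T$. By Lemma~\ref{lem:wick}, $\theta_T$ is thus the least positive zero of $d_T$ (or $+\infty$ if there is none), and the QEF is infinite at that zero. By (\ref{fin}) and (\ref{mono}), this zero is the point where the continuous, strictly increasing function $\mu_T$ reaches $1$.

If $\theta<\theta'<\theta_\infty$, then $\mu_T(\theta)\leqslant q(\theta,\theta')\mu_T(\theta')<q(\theta,\theta')$ for large $T$. Conversely, if $\limsup_T\mu_T(\theta)<1$, then $\mu_T(\theta')\leqslant\frac{\theta'}{\theta}\mu_T(\theta)<1$ for some $\theta'>\theta$ and all large $T$. This proves (\ref{unif}). The last assertion follows from $0<\tanhc\leqslant1$ on $\mR$.
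\end{proof}

\begin{thm}
\label{th:iff}
For the OQHO of Theorem~\ref{th:rate}, let $\theta>0$ satisfy (\ref{freq}). Then (\ref{rate}) holds if and only if $\theta<\theta_\infty$.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{th:rate}. Step~1 of its proof uses only (\ref{freq}), so $\Ups$ is finite and continuous on $[0,\theta]$. Therefore, (\ref{rate}) fails if $\Xi_{\theta,T}=+\infty$ for arbitrarily large $T$, and in particular if $\theta>\theta_\infty$. It remains to consider the case where $\theta=\theta_\infty$ and $\mu_T(\theta)<1$ for all large $T$. We will show that $1-\mu_T(\theta)$ is then exponentially small, which raises the growth rate above $\Ups(\theta)$. Below, $C$ denotes constants independent of $T$ and $j$.

Let $\cG$ be the convolution with $g$ on the whole time axis. By (\ref{symbol}) and (\ref{freq}), the operator $I-\theta\widehat g(\lambda)$ is invertible for every $\lambda$. It is continuous in $\lambda$ and tends to $I$ at infinity, so $I-\theta\cG$ has a bounded inverse.

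Choose $T_j\to+\infty$ with $a_j:=\theta_{T_j}\to\theta$. Since $d_{T_j}(a_j)=0$, there are unit vectors $f_j=a_j\cG_{T_j}f_j$, which we extend by zero outside $[0,T_j]$. For $c>0$, the multiplication by $w_j(t):=\exp(c\,\mathrm{dist}(t,\mR\setminus[0,T_j]))$ satisfies
\[
  \|w_j\cG w_j^{-1}-\cG\|\leqslant\int_\mR\|g(\tau)\|(\re^{c|\tau|}-1)\rd\tau .
\]
The right-hand side tends to $0$ with $c$. We can therefore fix $c>0$ so that the operators $I-a_jw_j\cG w_j^{-1}$ have uniformly bounded inverses for large $j$. The function $(I-a_j\cG)f_j$ vanishes on $[0,T_j]$, while $w_j=1$ elsewhere. Hence,
\[
  \|w_jf_j\|\leqslant C\|w_j(I-a_j\cG)f_j\|=C\|(I-a_j\cG)f_j\|\leqslant C(1+a_j\gamma).
\]

Fix a large $T$ and let $T_j>2T$. By the last estimate, the restriction of $f_j$ to $[T,T_j-T]$ has norm at most $C\re^{-cT}$. Its restriction $f$ to one of the two end intervals of length $T$ thus has norm at least $\frac12$. We restrict the equation $f_j=a_j\cG_{T_j}f_j$ to that interval and translate the interval to $[0,T]$, which gives
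\[
  \|(I-a_j\cG_T)f\|\leqslant C\re^{-cT}+a_j\int_{|\tau|\geqslant T_j-2T}\|g(\tau)\|\rd\tau .
\]
Letting $j\to\infty$, we obtain $\|(I-\theta\cG_T)^{-1}\|\geqslant\re^{cT}/C$.

On the other hand, take $N$, $V$ from (\ref{N}) with $H=\cH_T$, and put $Y:=V\sqrt{\theta\cP_T}$. Then $I-\theta\cG_T=N-YY^*$ and $Y^*N^{-1}Y=\cM_{\theta,T}$, whence
\[
  (I-\theta\cG_T)^{-1}=N^{-1}+N^{-1}Y(I-\cM_{\theta,T})^{-1}Y^*N^{-1}.
\]
The norm of this operator is at most $1+\theta\|F\|_\infty^2/(1-\mu_T(\theta))$. Consequently, $1-\mu_T(\theta)\leqslant C\re^{-cT}$ for all large $T$.

Finally, let $0<\vartheta<\theta$. By (\ref{mono}) and the minimax principle, the ordered eigenvalues of $\cM_{\vartheta,T}$ do not exceed those of $\cM_{\theta,T}$, and $\mu_T(\vartheta)\leqslant q$. Since $\ln\cosh(\theta x)-\ln\cosh(\vartheta x)\leqslant\frac12(\theta^2-\vartheta^2)x^2$, it follows from (\ref{fin}) that
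\[
  2\ln\frac{\Xi_{\theta,T}}{\Xi_{\vartheta,T}}
  \geqslant\ln\frac{1-q}{1-\mu_T(\theta)}
  -\frac{\theta^2-\vartheta^2}{2}\,T\int_\mR\|\Lambda(\tau)\|_2^2\rd\tau .
\]
Divide by $2T$, let $T\to+\infty$ using Theorem~\ref{th:rate} at $\vartheta$, and then let $\vartheta\uparrow\theta$. The result is $\liminf_{T}\frac1T\ln\Xi_{\theta,T}\geqslant\Ups(\theta)+\frac c2$, so (\ref{rate}) fails.
\end{proof}

\section{Counterexample with a one-mode OQHO}
\label{sec:one}

Let $n=m=2$, $\Theta=\frac12\bJ$, $\Pi=I_2$, $R=\nu I_2$ and $M=\mathrm{diag}(\re^{\eps/2},\re^{-\eps/2})\bJ$, where $\nu,\eps>0$. Then $M^\rT JM=\bJ$, and (\ref{dX}) gives
\begin{equation}
\label{ex}
  A=\nu\bJ-I_2,
  \qquad
  B=\mathrm{diag}(\re^{\eps/2},\re^{-\eps/2}).
\end{equation}
The matrix $A$ is Hurwitz, and $BJB^\rT=\bJ$ is nonsingular.

\begin{thm}
\label{th:ex}
There is $\nu\geqslant2$ such that, for every sufficiently large $\theta$, the OQHO (\ref{ex}) with $\eps:=\re^{-6\theta/5}$ satisfies (\ref{freq}), while $\Xi_{\theta,T}=+\infty$ for all sufficiently large $T$.
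\end{thm}

\begin{proof}
\emph{The frequency-domain condition.}
Let $\nu\geqslant2$ and $h_\pm:=(1+(\lambda\pm\nu)^2)^{-1}$. One of the numbers $|\lambda\pm\nu|$ is at least $2$, so $h_++h_-\leqslant\frac65$. In the eigenbasis $\frac1{\sqrt2}(1,\mp i)^\rT$ of $\bJ$, we have $i\Psi=\mathrm{diag}(h_+,-h_-)$, while $\Phi$ has the diagonal entries $h_\pm\cosh\eps$ and the determinant $h_+h_-$. With $t_\pm:=\tanh(\theta h_\pm)$, the two nonnegative eigenvalues $\sigma_1$, $\sigma_2$ of $\theta\Phi\tanc(\theta\Psi)$ therefore have the sum $(t_++t_-)\cosh\eps$ and the product $t_+t_-<1$. Hence,
\[
  (1-\sigma_1)(1-\sigma_2)=(1+t_+t_-)\big(1-\cosh\eps\,\tanh(\theta(h_++h_-))\big)>0,
\]
because $\cosh\eps\leqslant1+\eps^2$ and $\tanh\frac{6\theta}{5}=\frac{1-\eps^2}{1+\eps^2}$. Thus both eigenvalues are less than $1$. They are continuous in $\lambda$ and vanish at infinity, which proves (\ref{freq}).

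\emph{The choice of $\nu$.}
Let $\cC$ be the operator on $L^2[0,+\infty)$ with the kernel $\frac12\re^{-|s-t|}$, and let $\cC_T$ be its compression to $[0,T]$. The kernel has the Fourier transform $(1+\lambda^2)^{-1}$, so $0\preccurlyeq\cC\preccurlyeq I$, and indicator functions of long intervals show that $\|\cC\|=1$. Choose a real unit vector $\varphi$ in the spectral subspace of $\cC$ for the interval $[\frac45,1]$, extend it by zero to $\mR$, and put
\[
  \psi(t):=\int_t^{\infty}\re^{t-s}\varphi(s)\rd s,
  \qquad
  b:=\int_\mR\psi(t)^2\rd t=\langle\varphi,\cC\varphi\rangle\in[\tfrac45,1].
\]
The Fourier transform of the continuous function $\psi^2$ is not compactly supported. Otherwise, $\psi^2$ would be real analytic, and the equality $\psi(t)^2=\psi(0)^2\re^{2t}$, valid for $t\leqslant0$, would hold for all $t$, contrary to $0<b<+\infty$. Since $\psi^2$ is real, we can therefore fix $\nu\geqslant2$ and $\alpha\in\mR$, independent of $\theta$, such that
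\[
  \eta:=\int_\mR\psi(t)^2\cos(2\nu t+2\alpha)\rd t>0 .
\]

\emph{Divergence of the QEF.}
Put $k(x):=x\coth(\theta x)=1/(\theta\tanhc(\theta x))$. If $\Xi_{\theta,T}<+\infty$, then $\mu_T(\theta)<1$ by Lemma~\ref{lem:range}, and hence
\begin{equation}
\label{nec}
  \cP_T\preccurlyeq k(\cH_T).
\end{equation}
We test this inequality on the restriction $f_T$ of $f(t):=\varphi(t)\re^{(\nu t+\alpha)\bJ}(1,0)^\rT$ to $[0,T]$.

By (\ref{PL}), $\Lambda(\tau)=\frac12\re^{-|\tau|}\re^{\nu\tau\bJ}\bJ$. The unitary multiplication by $\re^{-\nu t\bJ}$ thus transforms $\cH_T$ into $\cC_T\ox i\bJ$. As $k$ is even, it transforms $k(\cH_T)$ into $k(\cC_T)\ox I_2$. The operators $\cC_T$ are uniformly bounded and converge strongly to $\cC$, and $k$ is continuous. Therefore,
\[
  \lim_{T\to+\infty}\langle f_T,k(\cH_T)f_T\rangle
  =\langle\varphi,k(\cC)\varphi\rangle
  \leqslant b\coth\frac{4\theta}{5}
  \leqslant b+\frac{2}{\re^{8\theta/5}-1}.
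\]
On the other hand, $P(s-s')=\int_{-\infty}^{\min(s,s')}\re^{(s-t)A}BB^\rT\re^{(s'-t)A^\rT}\rd t$, so that
\begin{align*}
  \lim_{T\to+\infty}\langle f_T,\cP_Tf_T\rangle
  &=\int_\mR\Big|B^\rT\int_t^\infty\re^{(s-t)A^\rT}f(s)\rd s\Big|^2\rd t
  =\int_\mR\psi(t)^2\big|B^\rT\re^{(\nu t+\alpha)\bJ}(1,0)^\rT\big|^2\rd t\\
  &=b\cosh\eps+\eta\sinh\eps
  \geqslant b+\eta\re^{-6\theta/5}.
\end{align*}
For large $\theta$, we have $\eta\re^{-6\theta/5}>2/(\re^{8\theta/5}-1)$. Then (\ref{nec}) fails for all large $T$.
\end{proof}

This example satisfies every hypothesis of \cite[Theorem~1]{VPJ_2019}, yet the left-hand side of (\ref{rate}) is infinite and the right-hand side is finite. The step of the original proof which fails is the identification of the condition $\mu_T(\theta)<1$ with (\ref{freq}). The latter concerns convolutions on the whole time axis and does not detect eigenvalues created by the ends of the interval $[0,T]$. The value $\theta=0.9/\|F\|_\infty^2$ in the numerical example of \cite{VPJ_2019} is admissible by Lemma~\ref{lem:range}.

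\section{Conclusion}
\label{sec:conc}

For stable OQHOs in the invariant state with vacuum inputs, the frequency-domain formula for the QEF growth rate has been derived from Wick's theorem, Euler's product for the hyperbolic cosine and Vitali's theorem. Under the frequency-domain condition (\ref{freq}), the formula is valid exactly when $\theta<\theta_\infty$. This requirement holds automatically if $\theta\|F\|_\infty^2<1$, but can fail for larger $\theta$ even with one mode. A state-space method for computing $\theta_\infty$ would therefore be useful in risk-sensitive quantum control beyond the classical threshold.

\end{document}
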